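# SINGLE-SAMPLE MONTE CARLO LIKELIHOOD ESTIMATION FOR NON-CRITICAL, HOMOGENEOUS, ATTRACTIVE GIBBSIAN IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the partition function of a two-dimensional Gibbs random field by importance sampling from a mutually compatible (unilateral) field. Potamianos and Goutsias gave a sufficient sample size that is exponential in the number $n$ of pixels. We consider homogeneous attractive fields that are non-critical, in the sense that the free energy has bounded second difference quotients with respect to the external field. For these fields, a sampler with memory $r$ reduces the exponent per pixel to $O(e^{-cr})$. With memory $O(\ln(2n/\varepsilon))$, one sample gives relative error $\varepsilon$, in polynomial time of model-dependent degree. No mixing condition is assumed, and at every temperature the critical values of the external field form a closed set of measure zero. The main step is to show that, for such fields, non-criticality is equivalent to exponential decay of boundary influence. For the Ising model, we also show that a polynomial sample size requires logarithmic memory.

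## 1. INTRODUCTION

To evaluate the likelihood of a fully observed Gibbs random field (GRF), one needs its partition function. Potamianos and Goutsias [1] estimate this quantity with samples from a *mutually compatible* GRF (MC-GRF), which is generated pixel by pixel. Their Theorem 2 gives a sufficient sample size $\exp(nD_P(T)+o(n))$ for $n$ pixels at temperature $T$. Their evidence that $D_P(T)$ can be small at low temperatures is experimental. Chatterjee and Diaconis [2] later determined the sample size of importance sampling in terms of relative entropy, when the logarithm of the weight is concentrated. This sharpens the exponent, but does not remove the exponential growth.

Polynomial-time algorithms are known under a strong spatial mixing hypothesis [3-5], for the ferromagnetic Ising model [6], and for Pirogov-Sinai models at very low temperatures [7]. The mixing hypothesis has to be verified separately for each model, and this leaves general gray-level models at intermediate temperatures untreated. For arbitrary attractive binary fields, Liu and Yin [8] recently obtained a running time of $\exp(O(n^{1/3}\ln^{4/3}n))$.

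We obtain sample size one, and polynomial time, for every homogeneous attractive GRF that is not at a phase transition. Our hypothesis concerns only the free energy, and we prove that it implies mixing. Results of this kind are known for the Ising model [9], [10], by arguments that use its special structure. To our knowledge, the implication is new for general attractive fields. Once mixing is available, our sampler is a version of the sequential methods of [3], [4]. Unlike [8], we do not treat critical or inhomogeneous fields.

Section 2 sets up the notation, and Section 3 describes the estimator and states the main results. In Section 4 we prove the decay of boundary influence, and in Section 5 we use it to analyze the estimator. Section 6 gives a lower bound, and Section 7 concludes.

## 2. ATTRACTIVE GRF MODELS AND THEIR CRITICAL POINTS

Let $\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$ and $n=MN$. The state space $E$ has $R\ge2$ elements. It is a set of gray levels $\{0,\dots,k\}$, or a finite product of such sets, ordered coordinatewise. We write $|x|$ for the sum of the coordinates of $x\in E$, so that $0\le|x|\le R-1$. For a field $\mathbf H$, we set $X_v=|H_v|$ and $X_U=\sum_{v\in U}X_v$.

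The Gibbs distribution is $\pi(\mathbf h)=A(\mathbf h)/Z$, where $Z=\sum_{\mathbf h}A(\mathbf h)$ and

$$A(\mathbf h)=\prod_{(i,j)\in\Lambda}\sigma(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}).\tag{1}$$

The *local transfer function* (LTF) $\sigma$ is positive and absorbs the temperature. We fix $J\ge1$ with $\max\sigma\le e^J\min\sigma$. Throughout, the LTF is *attractive*:

$$\sigma(\mathbf a\vee\mathbf a')\,\sigma(\mathbf a\wedge\mathbf a')\ge\sigma(\mathbf a)\,\sigma(\mathbf a'),\qquad \mathbf a,\mathbf a'\in E^4.\tag{2}$$

The factors in (1) with $i=1$ or $j=1$ may be any attractive functions of their sites in $\Lambda$, with the same bound $J$. This allows both fixed and free borders.

Condition (2) does not depend on the temperature. It holds for energies made of convex functions of gray-level differences and arbitrary functions of single gray levels. The Ising, quadratic and total variation models are examples. Periodic finite-range models with attractive factors take the form (1) when pixels are grouped into blocks.

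An *external field* $b\in\mathbb R$ replaces $\sigma(x,y,z,\omega)$ by $\sigma_b=e^{b|x|}\sigma(x,y,z,\omega)$. Let $Z_b$ be the resulting partition function. The *free energy* $p(b)=\lim_{M,N\to\infty}n^{-1}\ln Z_b$ exists and does not depend on the boundary condition. It is convex, with slopes in $[0,R-1]$. Define

$$\chi(b)=\sup_{t>0}\frac{p(b+t)+p(b-t)-2p(b)}{t^2},\qquad \chi=\chi(0).\tag{3}$$

We call the GRF *non-critical* if $\chi<\infty$. The quotient in (3) is at most $R/t$, so only small $t$ matters. In particular, the GRF is non-critical whenever $p$ is twice differentiable at $0$.

## 3. PARTITION FUNCTION ESTIMATION USING MC-GRF MODELS WITH MEMORY

Scan $\Lambda$ row by row. The sites that precede $v$ form its *past*. The remaining sites, including $v$, form its *future* $F_v$. Distances are measured in the maximum norm. An *MC-GRF with memory* $r$ has probability mass function

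$$P(\mathbf h)=\prod_{v\in\Lambda}\tau_v(h_v\,|\,\mathbf h),$$

where $\tau_v(\cdot\,|\,\mathbf h)$ is a positive distribution on $E$ that depends only on the past pixels within distance $r$ of $v$. The samplers of [1] have memory one.

With $Q=A/P$ and independent samples $\mathbf H_k$ from $P$, the estimator $Z_P(K)=K^{-1}\sum_{k=1}^KQ(\mathbf H_k)$ is unbiased. For $0<\varepsilon,\xi<1$, we require

$$Pr\big[\,|Z_P(K)/Z-1|\le\varepsilon\,\big]\ge1-\xi.\tag{4}$$

By Theorem 2 of [1], this holds for every positive integer $K\ge K_{\min}$, where

$$K_{\min}=\left\lceil\frac{e^{nD_{IS}(\pi,P)}-1}{\xi\varepsilon^2}\right\rceil,\qquad D_{IS}(\pi,P)=\frac1n\ln\sum_{\mathbf h}\frac{\pi(\mathbf h)^2}{P(\mathbf h)}.$$

The exponent $D_P(T)$ is the limit of $D_{IS}(\pi,P)$ as $M,N\to\infty$.

Our sampler $P_r$ is defined as follows. Let $W_v$ consist of the sites of $F_v$ within distance $r-1$ of $v$. Then $\tau_v(\cdot\,|\,\mathbf h)$ is the distribution of $H_v$ under $\pi$, given the past of $\mathbf h$, and given that every site of $F_v\setminus W_v$ takes the largest value in $E$. By the Markov property, $P_r$ has memory $r$. A transfer matrix calculation on $W_v$ gives $\tau_v(\cdot\,|\,\mathbf h)$, so a sample and its weight cost $nR^{O(r)}$ arithmetic operations.

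**Theorem 1:** Let the GRF (1) be attractive and non-critical. There are constants $C,c>0$, depending only on $R$, $J$ and $\chi$, such that the following hold for all $M,N,r\ge1$.

(a) $D_{IS}(\pi,P_r)\le Ce^{-cr}$.

(b) If $r\ge C\ln(2n/\varepsilon)$, then $|Q(\mathbf h)/Z-1|\le\varepsilon$ for every $\mathbf h$.

Hence (4) holds with $K=1$ for every $\xi$, at a cost of $(2n/\varepsilon)^{O(1)}$ operations. The degree of this polynomial depends only on $R$, $J$ and $\chi$.

The next theorem shows that few attractive models are excluded, at any temperature.

**Theorem 2:** For every attractive LTF, the set of fields $b$ for which $\sigma_b$ is critical is closed and has Lebesgue measure zero. Moreover, $\{b:\chi(b)>\lambda\}$ has measure at most $6R/\lambda$, for every $\lambda>0$.

## 4. DECAY OF BOUNDARY INFLUENCE

We first collect some standard facts [11], [12]. They hold for any field on a subset of $\mathbb Z^2$ that is specified by attractive factors, at most one for each $2\times2$ square, with bound $J$.

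Let $B(w,j)$ and $S(w,j)$ be the sets of sites of the field at distance at most $j$, and exactly $j$, from $w$. Thus $|S(w,j)|\le8j$ for $j\ge1$. For finite $U$, let $\pi_U^\eta$ be the Gibbs distribution on $U$ with boundary condition $\eta$. The largest and smallest configurations are denoted by $+$ and $-$, and $\nu(f)$ denotes the mean of $f$ under $\nu$. The *boundary influence* is

$$\theta_v(U)=\pi_U^+(X_v)-\pi_U^-(X_v).$$

**(F1)** Each $\pi_U^\eta$ is *associated*: increasing functions are nonnegatively correlated. If $\eta\le\eta'$, then $\pi_U^{\eta'}/\pi_U^\eta$ is increasing, by (2). Hence $\pi_U^{\eta'}$ stochastically dominates $\pi_U^\eta$, and the ratio of their marginals on any subset is also increasing. It follows that $\theta_v(U)$ is nonincreasing in $U$.

**(F2)** Let $f$ depend only on the sites of $S$, and change by at most $a$ when one site is changed. If $\nu'$ dominates $\nu$, an ordered coupling gives

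$$|\nu'(f)-\nu(f)|\le a\,[\nu'(X_S)-\nu(X_S)].$$

In particular, the bracket bounds the total variation distance between the marginals on $S$.

**(F3)** For the same $f$, the function $aX_S-f$ is increasing. Therefore, if $\nu$ is associated, we have Newman's inequality [13]

$$\mathbf{Cov}_\nu(X_w,f)\le a\sum_{v\in S}\mathbf{Cov}_\nu(X_w,X_v).$$

**(F4)** A site occurs in at most four factors. Hence each of its values has probability at least $e^{-4J}/R$, given the values at any other sites.

**(F5)** Let $B(w,j)\subset U$, and let $\nu,\nu'$ be mixtures of the distributions $\pi_U^\eta$. The ratio of their marginals on $B(w,j)$ depends only on $S(w,j)$, and its logarithm changes by at most $8J$ when one site is changed. Indeed, the factors contained in $B(w,j)$ cancel. What remains of each marginal is a positive combination of products of factors that meet $B(w,j)$ only in $S(w,j)$.

We also use a familiar finite-size criterion (compare [14]).

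**Lemma 1:** Let $\vartheta(r)=\sup_w\theta_w(B(w,r))$. If $8(\ell+1)\vartheta(\ell)\le1/2$ for some $\ell$, then $\vartheta(r)\le R\,2^{-\lfloor r/(\ell+1)\rfloor}$ for all $r\ge0$.

*Proof:* The function $f(\eta)=\pi^\eta_{B(w,\ell)}(X_w)$ depends only on $S(w,\ell+1)$, and any two of its values differ by at most $\vartheta(\ell)$. Take $U=B(w,\ell+1+s)$, which contains $B(v,s)$ for every $v\in S(w,\ell+1)$. By (F1) and (F2),

$$\theta_w(U)=\pi_U^+(f)-\pi_U^-(f)\le\vartheta(\ell)\cdot8(\ell+1)\,\vartheta(s)\le\vartheta(s)/2.$$

Iterate, starting from $\vartheta\le R$. ∎

For the rest of this section, we work with the homogeneous field on $\mathbb Z^2$ with LTF $\sigma$. Write $B_j=B(0,j)$, $S_j=S(0,j)$ and $\theta(r)=\theta_0(B_r)$. Let $\mu$ be the decreasing limit of $\pi^+_{B_r}$ as $r\to\infty$. It is an associated, translation invariant Gibbs measure [12].

**Theorem 3:** A homogeneous attractive GRF on $\mathbb Z^2$ is non-critical if and only if

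$$\theta(r)\le C_1e^{-c_1r},\qquad r\ge0,\tag{5}$$

for some $C_1,c_1>0$. These constants can be chosen to depend only on $R$, $J$ and $\chi$.

We prove here that $\chi<\infty$ implies (5). The converse is proved in Section 5. We need two lemmas. The first turns (3) into a bound that is valid in every finite square. It rests on the superadditivity of logarithmic moment generating functions of associated fields, as in [15].

**Lemma 2:** For every square $U$ and every real $t$,

$$\ln\mu\big(e^{t(X_U-\mu(X_U))}\big)\le\chi t^2|U|.\tag{6}$$

Furthermore,

$$\sum_{v\in\mathbb Z^2}\mathbf{Cov}_\mu(X_0,X_v)\le2\chi.\tag{7}$$

*Proof:* Tile a larger square $U'$ with $k^2$ translates of $U$. The corresponding translates of $e^{tX_U}$ are positive, and are either all increasing or all decreasing. By association, $\mu(e^{tX_{U'}})\ge\mu(e^{tX_U})^{k^2}$.

On $U'$, the measure $\mu$ is a mixture of the distributions $\pi_{U'}^\eta$. The boundary condition changes the logarithm of a partition function by at most a multiple of the perimeter. Letting $k\to\infty$, we therefore obtain

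$$|U|^{-1}\ln\mu(e^{tX_U})\le p(t)-p(0).$$

This inequality at $-t$, together with Jensen's inequality, gives $-t\mu(X_0)\le p(-t)-p(0)$. Adding the two inequalities proves (6).

Expanding (6) at $t=0$ gives $\mathbf{Var}_\mu[X_U]\le2\chi|U|$. On the other hand,

$$\frac{\mathbf{Var}_\mu[X_U]}{|U|}=\sum_v\frac{|U\cap(U-v)|}{|U|}\,\mathbf{Cov}_\mu(X_0,X_v).$$

All terms are nonnegative, so (7) follows from Fatou's lemma as $U$ grows. ∎

The second lemma adapts the surface tension estimate that Aizenman and Peled [16] used for the random field Ising model.

**Lemma 3:** For $r\ge1$, let $I=B_{2r}$, $V=B_{5r}$ and $\Gamma_r=256Jr\,\theta(r)$. Then, for every configuration $\mathbf h_I$,

$$\pi_V^\pm(\mathbf h_I)\le e^{\Gamma_r}\mu(\mathbf h_I).$$

*Proof:* Let $\Psi$ and $\Phi$ be the logarithms of the ratio of the marginals of $\pi_V^+$ and $\pi_V^-$, on $I$ and on $B_{3r+1}$ respectively. Conditioning $\pi_V^+$ on $\mathbf H_I=+$ gives $\pi^+_{V\setminus I}$, and likewise for $-$. Therefore,

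$$e^{-\Psi(+)}=\pi^+_{V\setminus I}(e^{-\Phi}),\qquad e^{\Psi(-)}=\pi^-_{V\setminus I}(e^{\Phi}).$$

By Jensen's inequality, (F5) and (F2),

$$\Psi(+)-\Psi(-)\le\pi^+_{V\setminus I}(\Phi)-\pi^-_{V\setminus I}(\Phi)\le8J\sum_{v\in S_{3r+1}}\theta_v(V\setminus I)\le\Gamma_r.$$

The last step uses $|S_{3r+1}|\le32r$ and $B(v,r)\subset V\setminus I$.

Now fix any $\eta$. The ratios of marginals $\pi_V^+/\pi_V^\eta$ and $\pi_V^\eta/\pi_V^-$ on $I$ are increasing, and their product is $e^\Psi$. Hence the maximum of each is at most $e^{\Gamma_r}$ times its minimum. A ratio of two distributions has minimum at most one and maximum at least one, so both ratios lie in $[e^{-\Gamma_r},e^{\Gamma_r}]$. Thus $\pi_V^\pm(\mathbf h_I)\le e^{\Gamma_r}\pi_V^\eta(\mathbf h_I)$. Averaging over $\eta$ under $\mu$ completes the proof. ∎

*Proof that $\chi<\infty$ implies (5):* We use (6) to show that $r\theta(r)$ is bounded along a geometric sequence of scales. We then use (7) to show that it is small at some scale.

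*Step 1.* For $t>0$, Jensen's inequality, Lemma 3 and (6) give

$$t\,[\pi_V^+(X_I)-\mu(X_I)]\le\ln\pi_V^+\big(e^{t(X_I-\mu(X_I))}\big)\le\Gamma_r+\chi t^2|I|.$$

Dividing by $t$ and optimizing, we get $\pi_V^+(X_I)-\mu(X_I)\le2\sqrt{\chi\Gamma_r|I|}$. The same argument with $-t$ gives the same bound for $\mu(X_I)-\pi_V^-(X_I)$. Since $V\subset B(v,7r)$ for all $v\in I$,

$$|I|\,\theta(7r)\le\sum_{v\in I}\theta_v(V)\le4\sqrt{\chi\Gamma_r|I|}.$$

As $|I|\ge16r^2$, we have $r\theta(7r)\le\sqrt{\chi\Gamma_r}$, that is, $\Gamma_{7r}\le1792J\sqrt{\chi\Gamma_r}$. By induction,

$$\Gamma_{7^k}\le\Gamma:=\max\{256JR,\ (1792J)^2\chi\},\qquad k\ge0.\tag{8}$$

*Step 2.* Let $r=7^k$ and $r<j\le2r$. Define $f=(\pi_V^+-\pi_V^-)/\mu$, using the marginals on $B_j$. By (F5), $f$ depends only on $S_j$. By Lemma 3 and (8), $|f|\le e^\Gamma$. Since $\mu(f)=0$, (F3) gives

$$\theta(5r)=\mu(X_0f)=\mathbf{Cov}_\mu(X_0,f)\le2e^\Gamma\sum_{v\in S_j}\mathbf{Cov}_\mu(X_0,X_v).$$

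Sum over the $r$ values of $j$, and then over $k$. No layer $S_j$ is used twice, so (7) yields

$$\sum_{k\ge0}7^k\,\theta(5\cdot7^k)\le4\chi e^\Gamma.$$

Consequently, $7^k\theta(5\cdot7^k)\le1/96$ for some $k\le384\chi e^\Gamma$. For $\ell=5\cdot7^k$, this gives $8(\ell+1)\theta(\ell)\le1/2$. Lemma 1 now proves (5), with constants that depend only on $R$, $J$ and $\chi$. ∎

## 5. ANALYSIS OF THE ESTIMATOR

Bound (5) does not apply directly to the sampler, because influence may travel along the image border or along the pixels already drawn. In two dimensions this effect is harmless, as Martinelli, Olivieri and Schonmann showed [17]. We prove the version of their result that we need.

Fix $v\in\Lambda$ and any values of its past, and consider the conditional field on $F_v$. Boxes, layers and influences now refer to this field. Thus the boundary conditions $\pm$ are imposed only on future sites. Let $\vartheta(r)$ be the supremum of $\theta_w(B(w,r))$ over $M$, $N$, $v$, the past, and $w\in F_v$.

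**Lemma 4:** If (5) holds, then $\vartheta(r)\le C_2e^{-c_2r}$, where $C_2,c_2>0$ depend only on $R$, $J$, $C_1$ and $c_1$.

*Proof:* Call four lines *special*: the row of $v$, row $M$, column $1$ and column $N$. For $u\in F_v$, let $d(u)$ be the distance from $u$ to these lines. If $d(u)\ge1$, the full lattice box of radius $d(u)-1$ about $u$ lies in $F_v$, and each of its sites occurs in four factors equal to $\sigma$.

By (5), we can choose an integer $a\ge1$ such that, for all sufficiently large $s>a$,

$$16\sum_{i\ge a}\theta(i)+8s^2\theta(s-1)\le1/4.\tag{9}$$

Fix $w\in F_v$. For $1\le k\le s-1$, let $\mathcal K_k$ be the kernel that gives the distribution on $S(w,ks)$, given the values on $S(w,(k+1)s)$. Its rows are marginals of the distributions $\pi_U^\eta$, with $U=B(w,(k+1)s-1)$.

Call $k$ *regular* if each side of the lattice square of radius $ks$ about $w$ is at distance at least $s$ from both special lines parallel to it. There are eight such pairs of lines, and each excludes at most two values of $k$. Hence at least $s-17$ values are regular.

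Let $k$ be regular. For each $i<s$, at most 16 sites $u\in S(w,ks)$ have $d(u)=i$. Moreover, $\theta_u(U)\le\theta(\min\{d(u),s\}-1)$ when $d(u)\ge1$. By (9), the influences at the sites of $S(w,ks)$ with $d(u)>a$ sum to at most $1/4$. By (F2), each $\pi_U^\eta$ is within total variation distance $1/4$ of $\pi_U^+$ on these sites. Any two rows of $\mathcal K_k$ are therefore within distance $1/2$ there.

The layer has $m\le16(a+1)$ other sites. By (F4), each of their $R^m$ configurations has conditional probability at least $(e^{-4J}/R)^m$. Thus any two rows of $\mathcal K_k$ have common mass at least

$$c_0=\tfrac12e^{-64J(a+1)},$$

and $\mathcal K_k$ contracts total variation distance by a factor $1-c_0$.

Under either of $\pi^\pm_{B(w,s^2)}$, the values on the layers of radii $s^2,(s-1)s,\dots,s$, followed by $H_w$, form a Markov chain. The two chains have the same kernels. Therefore,

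$$\vartheta(s^2)\le R(1-c_0)^{s-17}.$$

Since $c_0$ does not depend on $s$, Lemma 1 applies with $\ell=s^2$ once $s$ is large enough. ∎

*Proof of Theorem 1:* Let $\pi_v(\cdot\,|\,\mathbf h)$ be the distribution of $H_v$ under $\pi$, given the past. It is a mixture of the marginals at $v$ of the distributions $\pi^\eta_{W_v}$, while $\tau_v(\cdot\,|\,\mathbf h)$ is the marginal of $\pi^+_{W_v}$. By (F1) and (F2), their total variation distance is at most $\vartheta(r-1)$. By (F4), Section 4 and Lemma 4,

$$\left|\frac{\pi_v(x\,|\,\mathbf h)}{\tau_v(x\,|\,\mathbf h)}-1\right|\le\gamma_r:=Re^{4J}C_2e^{-c_2(r-1)},\tag{10}$$

for all $v$, $x$ and $\mathbf h$. It follows that

$$\sum_x\frac{\pi_v(x\,|\,\mathbf h)^2}{\tau_v(x\,|\,\mathbf h)}=1+\sum_x\tau_v(x\,|\,\mathbf h)\left(\frac{\pi_v(x\,|\,\mathbf h)}{\tau_v(x\,|\,\mathbf h)}-1\right)^2\le1+\gamma_r^2.$$

Summing out the pixels from last to first gives $\sum_{\mathbf h}\pi(\mathbf h)^2/P_r(\mathbf h)\le(1+\gamma_r^2)^n$. Hence $D_{IS}(\pi,P_r)\le\gamma_r^2$, which proves (a).

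For (b), choose $C$ so large that the condition on $r$ implies $\gamma_r\le\varepsilon/(2n)$. The quantity $Q(\mathbf h)/Z=\pi(\mathbf h)/P_r(\mathbf h)$ is a product of $n$ of the ratios in (10). It therefore lies between $(1-\gamma_r)^n\ge1-\varepsilon$ and $(1+\gamma_r)^n\le e^{\varepsilon/2}\le1+\varepsilon$. With $r=\lceil C\ln(2n/\varepsilon)\rceil$, the cost $nR^{O(r)}$ is polynomial. ∎

The algorithm does not need to know $\chi$. The proof uses only the influences $\theta_v(W_v)$, and each depends on at most $2r+2$ past pixels. Their maximum can thus be computed in $nR^{O(r)}$ operations. One increases $r$ until this maximum is at most $\varepsilon/(2nRe^{4J})$.

*Proof of Theorem 2, and of the converse in Theorem 3:* Suppose that (5) holds for $\sigma_{b_0}$. Then $8(\ell+1)\theta(\ell)<1/2$ for some $\ell$. Since $\theta(\ell)$ is continuous in $b$, this inequality persists on a bounded open interval containing $b_0$. Lemmas 1 and 4 apply on that interval, with uniform constants.

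Take $v=(1,1)$, so that $F_v=\Lambda$. For $u\ne w$, conditioning on the sites outside $B(u,\|u-w\|-1)$ gives

$$|\mathbf{Cov}(X_u,X_w)|\le R\,\vartheta(\|u-w\|-1).$$

Hence the second derivative of $n^{-1}\ln Z_b$, which equals $\mathbf{Var}[X_\Lambda]/n$, is bounded on the interval, uniformly in $M$ and $N$. The resulting bound on second differences passes to $p$, so $\chi(b)<\infty$ throughout the interval. This proves the converse in Theorem 3. Combined with Section 4, it also shows that the non-critical fields form an open set.

Finally, let $p''$ be the second derivative of $p$ in the sense of distributions. It is a positive measure of mass at most $R$, and

$$p(b+t)+p(b-t)-2p(b)\le t\,p''\big((b-t,b+t)\big).$$

Thus $\chi(b)$ is at most twice the Hardy-Littlewood maximal function of $p''$. By the maximal inequality, that function exceeds $\lambda/2$ on a set of measure at most $3R/(\lambda/2)=6R/\lambda$. Letting $\lambda\to\infty$ shows that the critical set has measure zero. ∎

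## 6. A LOWER BOUND ON THE SAMPLE SIZE

We now show that the dependence on $r$ in Theorem 1 cannot be improved in general, apart from the constants. Consider the Ising model with free border, for which $E=\{0,1\}$ and

$$\sigma(x,y,z,\omega)=\exp\big(\beta\,1\{x=y\}+\beta\,1\{x=\omega\}+bx\big).$$

**Theorem 4:** For every $\beta>0$ and $b\in\mathbb R$, there is an $a\in(0,1)$ with the following property. Let $r\ge1$ and $M=N\ge4r$, and let $P$ be any MC-GRF with memory $r$. If (4) holds with $\varepsilon,\xi\le a$, then $K\ge a\exp(a^rn)$.

*Proof:* Put $\alpha=e^{-4J}/2$. Consider the $m\ge n/4$ sites $v=(i,j)$ with $i\ge2$ and $j+r+1\le N$. The site $u=(i-1,j+r+1)$ is in the past of $v$, but $\tau_v$ does not depend on it.

Given all other sites, the values along the path $u,(i,j+r+1),\dots,(i,j)$ form a two-state Markov chain. At each step, the two conditional probabilities of the value 1 lie in $[\alpha,1-\alpha]$, and their log-odds differ by $2\beta$. They therefore differ by at least $2\beta\alpha(1-\alpha)\ge\alpha\beta$. The conditional covariance of $H_u$ and $H_v$ is thus at least

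$$2\delta:=\tfrac12\alpha(\alpha\beta)^{r+2}.$$

By (F1) and the law of total covariance, the same lower bound holds given only the past of $v$ other than $u$. Changing $h_u$ therefore changes $\pi_v(1\,|\,\mathbf h)$ by at least $2\delta$. For at least one value of $h_u$, we then have

$$|\pi_v(1\,|\,\mathbf h)-\tau_v(1\,|\,\mathbf h)|\ge\delta.\tag{11}$$

By (F4), event (11) has $\pi$-probability at least $\alpha$. Hence, with $\pi$-probability at least $\alpha/2$, it occurs at $\alpha m/2$ or more of the $m$ sites.

For every $v\in\Lambda$, set $\rho_v=\sum_x\sqrt{\pi_v(x\,|\,\mathbf h)\tau_v(x\,|\,\mathbf h)}\le1$. On event (11), $\rho_v\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}$. Summing out the pixels from last to first shows that $\sqrt{P/\pi}\,/\prod_v\rho_v$ has $\pi$-mean one. It therefore exceeds $4/\alpha$ with probability at most $\alpha/4$. We obtain a set $G$ of images with

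$$\pi(G)\ge\alpha/4,\qquad P(G)\le16\alpha^{-2}e^{-\alpha m\delta^2/2}.$$

We finish with a truncation argument, as in [2]. The samples outside $G$ contribute at most $1-\alpha/4$ to the mean of $Z_P(K)/Z$. By (4), their contribution is at least $1-\varepsilon$ with probability at least $1-\xi-KP(G)$. Consequently,

$$KP(G)\ge\alpha/4-\varepsilon-\xi\ge\alpha/8,$$

provided that $\varepsilon,\xi\le\alpha/16$. This gives $K\ge(\alpha^3/128)\exp(\alpha n\delta^2/8)$, and the claim follows for a sufficiently small $a$. ∎

For a non-critical Ising model and small $\varepsilon,\xi$, the best sample size exponent with memory $r$ is therefore $e^{-\Theta(r)}$. In particular, every sampler of [1] needs exponentially many samples, and a polynomial sample size requires memory of order $\ln n$.

## 7. CONCLUSIONS

For homogeneous, attractive and non-critical GRF images, logarithmic memory reduces the exponential sample size of [1] to one, and the total cost to a polynomial. This covers all external fields outside a closed null set, at every temperature.

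The result has definite limits. It makes no claim at critical parameters, which include points of phase coexistence such as the zero-field Ising model at low temperature. For a partially observed image, it gives the partition function of the prior, but not that of the inhomogeneous posterior. Finally, our bound on the decay length is doubly exponential in $J^2\chi$, so the guaranteed degree of the polynomial can be very large.
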